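# Lower Bounds for Non-Convex Stochastic Optimization in Optimal Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the cost of finding an $\epsilon$-stationary point depends on the dimension $d$ in the model of Arjevani et al., where each round returns exact function values and gradient estimates of variance $\sigma^2$ at $K$ points. Let $N=1+\min\{\sigma^2/\epsilon^2,d/K\}$. For all $d\ge21$ and $K\le2^d$, the complexity under bounded variance is $\Theta(N\Delta L\epsilon^{-2})$. Under mean-squared smoothness it is $\Theta(\sqrt N\Delta\bar L\epsilon^{-2}+N)$ for $K\ge2$, and $\Theta(N\Delta\bar L\epsilon^{-2})$ for $K=1$. In particular, the $\epsilon^{-4}$ and $\epsilon^{-3}$ lower bounds, originally proved in dimensions of order $\epsilon^{-6}$ and $\epsilon^{-4}$, hold in dimension $O(K\sigma^2\epsilon^{-2})$, and this dimension is optimal. The bounds apply to all randomized algorithms and contain no logarithmic factors.

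## 1 Introduction

Stochastic gradient methods have convergence guarantees that do not depend on the number of variables, and matching lower bounds show that these guarantees cannot be improved in general. The hard instances, however, have more variables than the algorithm has queries. They therefore say little about a long run on a problem of a given size. In this paper we prove tight bounds in a prescribed dimension.

Given $F:\mathbb R^d\to\mathbb R$, the task is to find $x$ with $\|\nabla F(x)\|\le\epsilon$. We assume
$$F(0)-\inf F\le\Delta,\qquad \|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|.\tag{1}$$
In each round the algorithm submits $K$ points and the oracle draws one seed $z$. For each submitted point it returns $F(x)$ and an estimate $g(x,z)$ satisfying
$$\mathbb E\,g(x,z)=\nabla F(x),\qquad \mathbb E\|g(x,z)-\nabla F(x)\|^2\le\sigma^2.\tag{2}$$
Variance reduction methods also assume mean-squared smoothness,
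$$\mathbb E\|g(x,z)-g(y,z)\|^2\le\bar L^2\|x-y\|^2.\tag{3}$$

Arjevani, Carmon, Duchi, Foster, Srebro and Woodworth [1, Theorem 3] show that randomized algorithms need $\Omega(\Delta L\sigma^2\epsilon^{-4})$ rounds under (1)–(2), and $\Omega(\Delta\bar L\sigma\epsilon^{-3}+\sigma^2\epsilon^{-2})$ rounds when (3) also holds. Their instances have dimensions $\widetilde O(K\Delta^2L^2\sigma^2\epsilon^{-6})$ and $\widetilde O(K\Delta^2\bar L^2\epsilon^{-4})$, respectively. Some growth of the dimension is necessary, because $d+1$ function values approximate a gradient arbitrarily well. How large must the dimension be, and what is the complexity below that threshold? We answer both questions.

### 1.1 Contributions

Our bounds are expressed through
$$N=1+\min\Big\{\frac{\sigma^2}{\epsilon^2},\frac dK\Big\},$$
the cost of estimating one gradient by the cheaper of averaging and finite differences. For $d\ge21$ and $K\le2^d$, Theorem 1 states the following.

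1. Under (1)–(2), the complexity is $\Theta(N\Delta L/\epsilon^2)$.
2. When (3) also holds, the complexity is $\Theta(\sqrt N\Delta\bar L/\epsilon^2+N)$ for $K\ge2$, and $\Theta(N\Delta\bar L/\epsilon^2)$ for $K=1$.

We highlight three consequences.

- **The optimal dimension.** For $\sigma\ge\epsilon$, both lower bounds of [1] hold in dimension $\max\{21,\lceil K\sigma^2/\epsilon^2\rceil\}$, whatever the values of $\Delta$, $L$ and $\bar L$. When $\sigma/\epsilon$ is large, the complexity is within a constant factor of its supremum over $d$ only if $d=\Omega(K\sigma^2/\epsilon^2)$.

- **Tight rates below the threshold.** Suppose $1\le d/K\le\sigma^2/\epsilon^2$. Under bounded variance, it is optimal to discard the stochastic gradients. Under mean-squared smoothness with $K\ge2$, combining them with function values reduces the factor $d/K$ to $\sqrt{d/K}$, however large their variance. No algorithm does better.

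- **Stronger oracles in the same dimension.** The bounds $\Omega(N\Delta L/\epsilon^2)$ and $\Omega(\sqrt N\Delta\bar L/\epsilon^2+N)$ hold with uniformly bounded noise, and in the latter every $g(\cdot,z)$ is $\bar L$-Lipschitz. Under (2) and (3), they also hold for sums of $O(N)$ functions whose indices the algorithm chooses.

### 1.2 Our approach

As in [1], the algorithm must discover $T$ directions in order, and we make each discovery cost $\Omega(N)$ rounds. The analysis in [1] charges every query against every direction, and it permits queries of norm $\sqrt T$. These two features cost a factor $T^2$ in the dimension.

We remove both. Our function decreases along a narrow random tube inside a hierarchy of flat rooms. Unless a query hits a small hidden target, its response does not involve future directions at all. Each direction therefore only has to survive the queries made while it is current.

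During that time, a function value reveals one linear measurement of the direction, and a round of gradients adds one noisy copy of it. Even $\Theta(d)$ exact measurements together with $\Theta(\sigma^2/\epsilon^2)$ copies locate the direction with only exponentially small probability. The dimension is then dictated by a single direction and does not depend on $T$.

### 1.3 Related work

Carmon et al. [2] prove the noiseless $\Omega(\Delta L/\epsilon^2)$ bound in high dimension. Multiplying it by the cost of estimating a gradient is the idea of [1], as is the rescaling we use under mean-squared smoothness. Jin [3] treats bounded noise, and Peng, Tang and Jia [4] treat individually smooth finite sums. Both replace a hidden direction by a bounded, weakly biased estimate, and our estimator is a spherical version of that device. Their results concern unrestricted dimension.

For exact gradients in fixed dimension, hidden-path constructions go back to Vavasis [5] and Bubeck and Mikulincer [6]. Zhou, Liu and Suzuki [7] prove an $\Omega(\epsilon^{-2})$ bound for $d\ge7$. Ou, Paudice and Wang [8] prove $\widetilde\Omega(\epsilon^{-2})$ for $d\ge6$ and give faster algorithms for $d\le5$. These are the constructions closest to ours: nested rooms with hidden exits appear in [8], and counting skipped leaves appears in [7]. Their bounds do not grow with $d$ or $\sigma$. We need a function whose constants are uniform in $d$ and whose dependence on the current direction has the form described above, so we give a self-contained construction.

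Lower bounds that grow with $d$ are known when no gradients are returned. Xia and Yuan [9] study randomized zeroth-order methods for non-convex problems, and Peng, Tang and Jia [10] prove bounds for deterministic ones. In our setting the same instance must resist both exact values and stochastic gradients.

Our upper bounds use standard methods: inexact gradient descent [11] and the recursive estimator of SARAH and SPIDER [12, 13], with finite differences substituted when they are cheaper.

### 1.4 Organization

Section 2 defines the model, and Section 3 builds the hard instance. Section 4 gives the main theorem, Section 5 extends it to finite sums, and Section 6 lists what remains open. Deferred proofs are in the appendix.

**Notation.** We write $\mathbb B(c,r)$ for the closed Euclidean ball and $a_+=\max\{a,0\}$. The letter $C$ and the symbols $O,\Omega,\Theta$ involve numerical constants only, which we do not optimize.

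## 2 Setup

We use the model of [1, Section 2], with the dimension fixed.

**Function class.** The class $\mathcal F_d(\Delta,L)$ consists of the functions on $\mathbb R^d$ that satisfy (1).

**Optimization protocol.** In round $s$, the algorithm chooses $x^{(s,1)},\dots,x^{(s,K)}$ as measurable functions of its own random seed and the earlier responses. The oracle draws an independent seed $z^{(s)}$ and returns $(F(x^{(s,i)}),g(x^{(s,i)},z^{(s)}))$ for every $i\le K$.

**Oracle classes.** An oracle assigns an estimator $g$ to each $F$. Bounded variance oracles satisfy (2), and mean-squared smooth oracles satisfy (2) and (3).

**Complexity measures.** For an oracle, a distribution on $\mathcal F_d(\Delta,L)$ and an algorithm, consider the least $s$ with $\mathbb E\|\nabla F(x^{(s,1)})\|\le\epsilon$. Taking the infimum over algorithms, and then the supremum over distributions and bounded variance oracles, defines $\mathfrak m_\epsilon(d,K,\Delta,L,\sigma^2)$. Using $\mathcal F_d(\Delta,\bar L)$ and mean-squared smooth oracles defines $\bar{\mathfrak m}_\epsilon(d,K,\Delta,\bar L,\sigma^2)$.

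## 3 Lower bound construction

Let $m=4\lfloor(d-1)/4\rfloor\ge20$, and let $\mathbb S$ be the unit sphere in $\mathbb R^m$. Our functions have argument $x=(t,w)\in\mathbb R\times\mathbb R^m$ and ignore the remaining coordinates. We call $t$ *time*, although an algorithm may query any value of $t$ in any round.

### 3.1 Hiding a single direction

**Definition 1.** For an integer $n\ge2$, distributions $(P_u)_{u\in\mathbb S}$ on $\mathbb R^m$ are *$n$-hiding* if $P_u$ has mean $u$ and there is a distribution $Q$ with $\int(dP_u/dQ)^2\,dQ\le e^{m/n}$ for all $u$. We call the point masses $P_u=\delta_u$ *1-hiding*.

For $n\ge2$, the Gaussians $\mathcal N(u,\frac nmI)$ are $n$-hiding, with $Q=\mathcal N(0,\frac nmI)$. Bounded families also exist.

**Lemma 1.** *For every $n$ there is an $n$-hiding family supported in $\mathbb B(0,8\sqrt n)$.*

The next lemma handles noisy copies and exact measurements together.

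**Lemma 2.** *Let $u$ be uniform on $\mathbb S$ and let $0<\theta<1$.*

1. *For each fixed $y$, $\mathbb P(\|y-u\|\le\theta)\le\theta^{m-1}$.*
2. *Suppose a randomized procedure receives $n-1$ independent samples from an $n$-hiding $P_u$, makes at most $m/2$ adaptive exact linear measurements of $u$, and outputs $y$. Then*
$$\mathbb P(\|y-u\|\le\theta)\le3^m\theta^{(m-2)/8}.$$

We prove both lemmas in Appendix A.

### 3.2 The hard function

**Scales.** Starting from $\Lambda_0$, define
$$B_k=\lceil\Lambda_{k-1}^{1/8}\rceil,\quad \Lambda_k=B_k\Lambda_{k-1},\quad T_k=\Lambda_k/\Lambda_0,\quad D_k=\Lambda_k^{3/4},\quad \theta_k=4\Lambda_k^{-1/12}.$$
Since $\Lambda_k\ge\Lambda_0^{(9/8)^k}$, we can fix a numerical constant $\Lambda_0$ with
$$48\sum_{k\ge0}\Lambda_k^{-1/960}\le\frac1{16}.\tag{4}$$
Then $\Lambda_k\le\Lambda_{k-1}^{6/5}$ and $B_k^9\ge\Lambda_k$. It follows that, for $k\ge1$,
$$4D_{k-1}\le\theta_kD_k,\qquad 4\sqrt{\Lambda_k}\le\theta_kD_{k-1},\qquad \theta_k\le\theta_{k-1}\le\tfrac12.\tag{5}$$

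**The tree.** Take an ordered tree with leaves at level $0$ and root at level $M\ge1$. The root has $B\le B_M$ children, and every other node of level $k\ge1$ has $B_k$ children. There are $T=BT_{M-1}$ leaves. For any real $T_*\ge1$, we can choose $M$ and $B$ so that $T_*/2\le T\le T_*$. We write $\nu^+$ for the parent of $\nu$, and count a node among its own ancestors.

Each non-root node $\nu$ of level $k$ occupies a half-open time interval $I_\nu$ with left endpoint $a_\nu$, arranged as
$$\text{opening},\ \text{move},\ \text{child},\ \dots,\ \text{move},\ \text{child},\ \text{move},\ \text{closing}.$$
The opening, the moves and the closing are the *phases* of $\nu$, and each lasts $D_k$. A leaf has an opening, one move and a closing. The root has the same arrangement without a closing, on an interval $[0,\ell)$. We give it two more phases, $(-\infty,0)$ and $[\ell,\infty)$, and set $I_{\rm root}=\mathbb R$.

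Let $\nu(t)$ be the lowest node whose interval contains $t$. Within a bounded phase, write $\chi=3s^2-2s^3$, where $s$ is the fraction of the phase that has elapsed.

**The path.** Draw independent uniform directions $u_\nu,v_\nu\in\mathbb S$. The *center* and *exit* of a node of level $k$ are
$$c_\nu=c_{\nu^+}+D_{k+1}v_\nu,\qquad e_\nu=c_\nu+D_ku_\nu,$$
with $c_{\rm root}=0$. The path $\kappa(t)$ rests at $c_\nu$ during the opening of $\nu$ and at $e_\nu$ during its closing. Each move goes to the center of the next child, except the last, which goes to $e_\nu$. A move from $p$ to $p'$ follows $\kappa=(1-\chi)p+\chi p'$. The path is constant for $t\le0$ and for $t\ge\ell$.

**Rooms.** The room of a node $\nu$ of level $k$ is $\mathbb B(c_\nu,R_\nu(t))$. Its radius is $3D_k\chi$ during the opening and $3D_k$ afterwards. The root has radius $0$ for $t\le0$.

Each room also has a height. Let $\tau(0)=0$ and $\tau'(t)=(1-\operatorname{dist}(t,[0,\ell]))_+$, and define
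$$h_{\rm root}(t)=5+8\tau(t),\qquad h_\nu(t)=1+8(t-a_\nu)+\bar\chi_\nu(t)\,\big(h_{\nu^+}(a_\nu)-1\big).$$
Here $\bar\chi_\nu=\chi$ during the closing of $\nu$, and $\bar\chi_\nu=0$ before it. Thus a closing raises $h_\nu$ to $h_{\nu^+}$. The radii and heights do not depend on the random directions.

**The function.** We use the saturation function
$$S(q,h)=h-\frac{(2h-q)_+^2}{4h},\qquad\text{whose partial derivatives are}\quad S_q=\Big(1-\frac q{2h}\Big)_+,\quad S_h=(1-S_q)^2.$$
Let $r_*=\|w-\kappa(t)\|$ and $r_\nu=(\|w-c_\nu\|-R_\nu(t))_+$. Define the *walls*
$$W_\nu=S(r_\nu^2,h_{\nu^+})-S(r_\nu^2,h_\nu),\qquad W_{\rm root}=\sqrt{1+r_{\rm root}^2}-1.$$
With $\varphi(t)=-t+8(t-\tau(t))_+$, the hard function is
$$F(t,w)=\varphi(t)+S\big(r_*^2,h_{\nu(t)}(t)\big)+\sum_{\nu:\,t\in I_\nu}W_\nu(t,w).\tag{6}$$

For $0\le t\le\ell$, the function decreases at unit rate along the path. On the floor of a room it increases with $t$, so descent from there leads back to the room's opening.

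For a node $\mu$ of level $k$ and $t\in I_\mu$, define the *target*
$$\mathcal O_\mu(t)=\begin{cases}\mathbb B(c_\nu,4D_{k-1})&\text{if }t\in I_\nu\text{ for a child }\nu\text{ of }\mu,\\ \mathbb B\big(\kappa(t),\sqrt{2h_\mu(t)}\big)&\text{otherwise.}\end{cases}$$
Let $F^\mu=\varphi+h_\mu+\sum_\nu W_\nu$, where the sum runs over the ancestors of $\mu$. This function depends on the directions only through the centers of those ancestors.

**Lemma 3.** *For every choice of the directions, the following hold.*

1. *$F(0)-\inf F\le\Lambda_0T$, and $\kappa(t)$ is the unique minimizer of $F(t,\cdot)$.*
2. *If $t\in I_\mu$ and $w\notin\mathcal O_\mu(t)$, then $r_*^2>2h_{\nu(t)}$, and $F$ and $F^\mu$ have the same value and gradient at $(t,w)$.*
3. *$\nabla F$ is $C$-Lipschitz.*
4. *$\|\nabla F(t,w)\|\ge1/20$ unless $t>\ell$ and $w\in\mathcal O_{\rm root}(t)$.*

The proof is in Appendix A.3. By part 1, $F$ determines all centers and exits. Estimators that depend on the directions are therefore legitimate oracles in the sense of Section 2.

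### 3.3 The gradient estimator

For a leaf $\lambda$, let $\omega(t)$ equal $0$ during its opening, $\chi$ during its move, and $1-\chi$ during its closing. Set
$$b_\lambda(x)=-2D_0\,\omega(t)\,S_q(r_*^2,h_\lambda(t))\quad\text{for }t\in I_\lambda,$$
and $b_\lambda=0$ elsewhere. Let $b=\sum_\lambda b_\lambda$, so that $|b|\le2D_0$.

The seed $z$ generates independent vectors $Y_\lambda\sim P_{u_\lambda}$ from an $n$-hiding family, together with an independent vector $\xi$. We define
$$g(x,z)=\nabla F(x)+\Big(0,\ \sum_\lambda b_\lambda(x)(Y_\lambda-u_\lambda)+\sqrt{4D_0^2-b(x)^2}\;\xi\Big).\tag{7}$$
The *bounded estimator* uses Lemma 1 and $\xi=0$. The *Gaussian estimator* uses the Gaussian family and $\xi\sim\mathcal N(0,\frac nmI)$. When $n=1$, we take $Y_\lambda=u_\lambda$ and $\xi=0$ in both, so that $g=\nabla F$.

**Lemma 4.** *Both estimators are unbiased. Moreover:*

1. *For every seed, the bounded estimator is $C\sqrt n$-Lipschitz and has error at most $C\sqrt n$.*
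2. *If $K=1$, the Gaussian estimator produces the same law of responses as $\nabla F(x)+(0,2D_0\xi)$.*
3. *If $t$ lies in the move of a leaf $\lambda$, then $(F(x),g(x,z))$ is a function of $x$, the centers of the ancestors of $\lambda$, the vectors $Y_\lambda$ and $\xi$, and the number $\langle w-c_\lambda,u_\lambda\rangle$.*

**Proof.** Unbiasedness follows from $\mathbb EY_\lambda=u_\lambda$ and $\mathbb E\xi=0$. The functions $b_\lambda$ vanish outside, and on the boundaries of, disjoint time slabs. Where $b_\lambda\ne0$, we have $h_\lambda\ge1$, and $r_*$, $h_\lambda'$, $\kappa'$ and $\omega'$ are bounded by numerical constants (Appendix A.3). So each $b_\lambda$ is $C$-Lipschitz, which gives part 1.

At any single point, the Gaussian noise in (7) has covariance $4D_0^2\frac nmI$ in the $w$-coordinates. This gives part 2.

During the move of $\lambda$,
$$r_*^2=\|w-c_\lambda\|^2-2\chi D_0\langle w-c_\lambda,u_\lambda\rangle+\chi^2D_0^2.$$
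Hence the listed quantities determine $F$, $\partial_tF$ and $b$. The $w$-gradient of the second term of (6) is $2S_q\cdot(w-c_\lambda)+b_\lambda u_\lambda$, and (7) replaces $b_\lambda u_\lambda$ by $b_\lambda Y_\lambda$. This gives part 3. ∎

## 4 Lower bounds for randomized algorithms

We can now state the main result.

**Theorem 1.** *There is a numerical constant $c'>0$ with the following property. Let $d\ge21$, $1\le K\le2^d$, $\sigma\ge0$, and $N=1+\min\{\sigma^2/\epsilon^2,d/K\}$. If $0<\epsilon\le c'\sqrt{L\Delta}$, then*
$$\mathfrak m_\epsilon(d,K,\Delta,L,\sigma^2)=\Theta\Big(N\frac{\Delta L}{\epsilon^2}\Big).\tag{8}$$
*If $0<\epsilon\le c'\sqrt{\bar L\Delta}$, then*
$$\bar{\mathfrak m}_\epsilon(d,K,\Delta,\bar L,\sigma^2)=\Theta\Big(\sqrt N\frac{\Delta\bar L}{\epsilon^2}+N\Big)\quad\text{for }K\ge2,\tag{9}$$
$$\bar{\mathfrak m}_\epsilon(d,1,\Delta,\bar L,\sigma^2)=\Theta\Big(N\frac{\Delta\bar L}{\epsilon^2}\Big).\tag{10}$$
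*The lower bounds in (8) and (9) hold with $\|g(x,z)-\nabla F(x)\|\le\sigma$ for all $x$ and $z$. Those in (9) and (10) hold with $g(\cdot,z)$ being $\bar L$-Lipschitz for all $z$. The upper bounds hold for all $d$ and $K$.*

The lower bounds rest on the next lemma, which we prove in Appendix B.1. Its hypotheses do not involve $T$.

**Lemma 5.** *Suppose $(n-1)K\le m/2$ and $K\le2^d$. Let any algorithm interact with the random function (6) through either estimator (7). With probability at least $3/4$, every query $x$ in every round $s\le nT/2$ satisfies $\|\nabla F(x)\|\ge1/20$.*

**Proof of Theorem 1.** The upper bounds are proved in Appendix B.2. For the lower bounds, let $C_1\ge\max\{\Lambda_0,2D_0\}$ exceed the constants in Lemmas 3 and 4. Set
$$\alpha=40\epsilon,\qquad \rho=\frac{\alpha C_1}L,\qquad T_*=\frac{\Delta L}{(\alpha C_1)^2},\qquad n=\max\Big\{1,\Big\lfloor\min\Big\{\frac{\sigma^2}{(\alpha C_1)^2},\frac m{2K}\Big\}\Big\rfloor\Big\}.$$
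Then $n=\Theta(N)$. When $T_*\ge1$, choose $T\in[T_*/2,T_*]$ and define
$$F^\star(x)=\alpha\rho F(x/\rho),\qquad g^\star(x,z)=\alpha g(x/\rho,z).$$
By Lemma 3, $F^\star\in\mathcal F_d(\Delta,L)$. By Lemma 5, the expected gradient norm in each round $s\le nT/2$ is at least $\frac34\cdot\frac\alpha{20}>\epsilon$. More than $nT_*/4$ rounds are therefore necessary.

*Bounded variance.* Use the bounded estimator. Its error is zero if $n=1$, and at most $\alpha C_1\sqrt n\le\sigma$ otherwise. For small $c'$ we have $T_*\ge1$, and (8) follows.

*Mean-squared smoothness, $K=1$.* Take $L=\bar L$ and use the additive estimator of Lemma 4.2. Lemma 5 applies to it because the responses have the same law. After scaling, its variance is at most $\sigma^2$ and it is $\bar L$-Lipschitz for every seed. This gives (10).

*Mean-squared smoothness, $K\ge2$.* Use the bounded estimator with $L=\bar L/\sqrt n$, so that $g^\star(\cdot,z)$ is $\bar L$-Lipschitz. If $T_*\ge1$, then $nT_*/4\ge(nT_*+n)/8$, which gives (9).

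If $T_*<1$, the right side of (9) is $O(N)$, and one hidden direction suffices. Put $\theta=4^{-10}$ and $\alpha'=2\epsilon/\theta$. Define $n'=\Theta(N)$ as we defined $n$, with $9\alpha'$ in place of $\alpha C_1$. For uniform $u\in\mathbb S$, take
$$F(t,w)=\tfrac{\bar L}2\|w\|^2-\alpha'\langle u,w\rangle,\qquad g=(0,\bar Lw-\alpha'Y),\tag{11}$$
where $Y\sim P_u$ comes from the bounded $n'$-hiding family. For small $c'$, the initial gap is $\alpha'^2/(2\bar L)\le\Delta$. The estimator is $\bar L$-Lipschitz and has error at most $\sigma$.

A query in a round $s\le n'$ depends on $u$ through at most $n'-1$ samples and $m/2$ linear measurements. By Lemma 2, $\|\nabla F\|=\alpha'\|\bar Lw/\alpha'-u\|$ exceeds $2\epsilon$, except with probability $3^m\theta^{(m-2)/8}\le(3/4)^m\le1/4$. So more than $n'$ rounds are necessary. ∎

In [1], the additive term $\sigma^2/\epsilon^2$ comes from a one-dimensional estimation problem in which $F(x)$ is not observed. Our upper bound shows that this term depends on the dimension once exact values are available, which is why we prove it anew.

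## 5 Extensions

In empirical risk minimization, stochastic gradients are gradients of sample losses, and the algorithm may choose its samples. Accordingly, let $F$ be the average of functions $f_i$. An *active oracle* lets the algorithm choose one index $i$ and $K$ points in each round, and returns $F$, $f_i$ and $\nabla f_i$ at those points. Conditions (2) and (3) refer to a uniformly random index. The hard distribution is now over the collection $(f_i)$.

**Proposition 1.** *The lower bounds in (8) and (9), under conditions (2) and (2)–(3) respectively, hold for active oracles with $O(N)$ components. Both hold for every $1\le K\le2^d$.*

The proof is in Appendix C. The active construction of [1, Section 5.2] uses a number of components that is super-exponential in $1/\epsilon$. For $K=1$ and $\sigma\ge\epsilon$, Proposition 1 makes both the number of components and the dimension $O(\sigma^2/\epsilon^2)$.

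## 6 Discussion

Theorem 1 determines both complexity measures of [1], up to numerical constants, whenever $d\ge\max\{21,\log_2K\}$. It leaves three cases untreated.

**Very small dimensions.** We have not optimized the threshold $21$. Some threshold is needed, since exponents below $2$ are attainable for $d\le5$ [8].

**Very large batches.** Some restriction on $K$ is also needed, because sufficiently large batches allow exhaustive search in a constant number of rounds. Our result does not describe that transition.

**Combined oracle assumptions.** The bounded estimator (7) need not be the gradient of a sample loss. The estimator in Proposition 1 is such a gradient, but it satisfies only the second-moment conditions. We do not obtain both properties from a single instance in optimal dimension.

# Appendix

## A Proofs from Section 3

### A.1 Proof of Lemma 1

The case $n=1$ is immediate. Otherwise let $\beta=m/(4\sqrt n)$, and let $V\in\mathbb S$ have the von Mises–Fisher density $e^{\beta\langle V,u\rangle}/Z(\beta)$ with respect to the uniform distribution.

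A coordinate of a uniform unit vector is symmetric and has $2j$-th moment at most $(2j-1)!!/m^j$. Hence $1\le Z(\beta)\le e^{\beta^2/(2m)}$ for every $\beta$. The second moment of the density is therefore $Z(2\beta)/Z(\beta)^2\le e^{m/(8n)}$.

The variable $s=\langle V,u\rangle$ has density proportional to $(1-s^2)^{(m-3)/2}e^{\beta s}$. Integrating the derivatives of $(1-s^2)^{(m-1)/2}e^{\beta s}$ and $s(1-s^2)^{(m-1)/2}e^{\beta s}$ over $[-1,1]$ gives
$$(m-1)\,\mathbb Es=\beta\,\mathbb E(1-s^2),\qquad m\,\mathbb Es^2=1+\beta\,\mathbb E[s(1-s^2)]\le1+\beta\le m/2.$$
Thus $\mathbb Es\ge\beta/(2m)=1/(8\sqrt n)$. By symmetry, $Y=V/\mathbb Es$ has mean $u$. Take $P_u$ to be its law, and $Q$ to be uniform on the sphere of radius $1/\mathbb Es$. ∎

### A.2 Proof of Lemma 2

*Part 1.* Work in any dimension $p\ge2$. A ball of radius $\theta<1$ meets the unit sphere in a cap of angular radius $\phi\le\pi/2$ with $\sin\phi\le\theta$. The substitution $\sin a=\sin\phi\sin a'$ gives
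$$\int_0^\phi\sin^{p-2}a\,da\le\sin^{p-1}\phi\int_0^{\pi/2}\sin^{p-2}a'\,da'.$$
So the cap has measure at most $\theta^{p-1}$.

*Part 2.* First suppose that the samples come from $Q$, independently of $u$. Condition on them and on the procedure's seed. Put $r=m/4$. By orthogonalizing and adding measurements, we may assume that there are exactly $2r$ measurements, along orthonormal vectors.

By induction and rotational invariance, the unmeasured component of $u$ is conditionally uniform on a sphere after every measurement. The answers thus have the law of the first $2r$ coordinates of $u$. In particular, the final unmeasured component $u^\perp$ satisfies $\|u^\perp\|^2\sim\mathrm{Beta}(r,r)$, and
$$\mathbb P(\|u^\perp\|^2\le\theta)\le\binom{2r-1}{r}\theta^r\le(4\theta)^r.$$
If $\|u^\perp\|^2>\theta$, then part 1 in dimension $2r$ bounds the conditional success probability by $\theta^{r-1/2}$. The total success probability is at most $(4^r+1)\theta^{r-1/2}\le2^m\theta^{(m-2)/4}$.

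The likelihood ratio of the true experiment to this one has second moment at most $e^m$. By Cauchy–Schwarz, the true success probability is at most $(2e)^{m/2}\theta^{(m-2)/8}\le3^m\theta^{(m-2)/8}$. When $n=1$ there are no samples, and this last step is unnecessary. ∎

### A.3 Proof of Lemma 3

We begin with three groups of estimates. Throughout, $\nu$ has level $k$.

*Lengths.* A non-root interval has length $\ell_k$, where $\ell_0=3D_0$ and $\ell_k\le B_k(\ell_{k-1}+4D_k)$. Since $D_k\le\Lambda_{k-1}^{9/10}$, condition (4) gives
$$\ell_k/\Lambda_k\le3\Lambda_0^{-1/4}+4\sum_j\Lambda_j^{-1/10}\le1/20.$$
In the same way, $\ell\le B\Lambda_{M-1}/20=\Lambda_0T/20\le\Lambda_M/20$.

*Heights.* It follows that $2h_\nu\le18+\frac45\Lambda_k\le\Lambda_k$ outside the closing of $\nu$. On $I_\nu$, the parent's height is affine with slope $8$. Using (5), we get
$$\sqrt2\le\sqrt{2h_\nu}\le\sqrt{2h_{\nu^+}}\le\sqrt{\Lambda_{k+1}}\le\theta_kD_k/4,\tag{12}$$
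where the parent's term is omitted for the root.

In a closing, put $G=h_{\nu^+}(a_\nu)-1\le D_k^2/2$. The inequality $(d\chi/ds)^2\le12\chi$ gives $(h_\nu'-8)^2\le6\chi G\le6h_\nu$, and also $|h_\nu''|\le6G/D_k^2\le3$. In all phases, therefore,
$$0\le h_\nu'\le12\sqrt{h_\nu},\qquad |h_\nu''|\le8,\qquad h_\nu'\ge8\ \text{ when }0\le t\le\ell.\tag{13}$$

*Nesting.* Induction on the level, using (5), gives
$$\|\kappa(t)-c_\nu\|\le2D_k\ \text{ on }I_\nu,\qquad \mathbb B(c_\nu,4D_k)\subset\mathbb B(c_{\nu^+},2D_{k+1}).\tag{14}$$
A move of $\nu$ has length at most $3D_k$. So in the phases of $\nu$, the first derivatives of $\kappa$ and $R_\nu$ are bounded by $5$, and their second derivatives by $18/D_k$.

By (12) and (14), if $\nu=\nu(t)$, the *tube* $\{w:r_*^2\le2h_\nu\}$ lies in $\mathbb B(c_\nu,3D_k)$. Every wall vanishes on its room. A non-root wall $W_\nu$ equals $h_{\nu^+}-h_\nu$ outside $\mathbb B(c_\nu,4D_k)$.

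**Part 1.** All terms of $F-\varphi$ are nonnegative and vanish at $w=\kappa(t)$. The term $S(r_*^2,h_{\nu(t)})$ vanishes nowhere else. Finally, $F(0)=0$ and $\varphi\ge-\ell-1\ge-\Lambda_0T$.

**Part 2.** By nesting, a point outside $\mathcal O_\mu(t)$ lies outside the tube. It also lies outside $\mathbb B(c_\nu,4D_k)$ for every strict descendant $\nu$ of $\mu$ with $t\in I_\nu$. Each corresponding occurrence of $S$ has $S=h$, $S_q=0$ and $S_h=1$. These terms telescope to $h_\mu$, in both value and gradient.

**Part 3.** The functions $\kappa$, $R_\nu$ and $h_\nu$ are continuously differentiable. Including a non-root node $\nu$ as the lowest node in (6) changes the formula by
$$\big[S(r_*^2,h_\nu)-S(r_*^2,h_{\nu^+})\big]-\big[S(r_\nu^2,h_\nu)-S(r_\nu^2,h_{\nu^+})\big].$$
At the left endpoint of $I_\nu$, the functions $r_*^2$ and $r_\nu^2$ agree to first order. At the right endpoint, $h_\nu$ and $h_{\nu^+}$ agree to first order. The change thus vanishes with its gradient at both ends, and $\nabla F$ is continuous. Inside each phase $\nabla F$ is locally Lipschitz, so it suffices to bound the Hessian almost everywhere.

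Let $q=r^2$ be either $r_\nu^2$, or $r_*^2$ with $\nu=\nu(t)$. Direct differentiation gives
$$\|\nabla q\|\le Cr,\qquad \|\nabla^2q\|\le C(1+r/D_k).$$
These inequalities bound the Hessian of $W_{\rm root}=\sqrt{1+q}-1$ by a constant.

Now consider a term $S(q,h)$. Where $q>2h$, its Hessian has norm $|h''|$. Where $q<2h$, we have $r\le D_k$ by (12). There the first partials of $S$ lie in $[0,1]$, its second partials are $O(1/h)$, and $\|\nabla q\|^2+(h')^2=O(h)$ by (13). The chain rule bounds the Hessian by a constant.

It remains to count terms. The wall of a non-root strict ancestor $\nu$ of $\nu(t)$ is locally constant outside the shell $3D_k\le\|w-c_\nu\|\le4D_k$. By (14), these shells are disjoint. Hence at most five terms of (6) contribute to the Hessian at any point.

**Part 4.** Fix $(t,w)$, and let $k$ be the level of $\nu(t)$. Index its ancestors by their levels $j=k,\dots,M$, and set $r_{k-1}=r_*$. The numbers $r_j$ are distances to nested sets, so $r_{k-1}\ge r_k\ge\dots\ge r_M$. The radial derivatives of the terms of (6) are
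$$\gamma_*=2r_*S_q(r_*^2,h_k),\qquad \gamma_j=2r_j\big[S_q(r_j^2,h_{j+1})-S_q(r_j^2,h_j)\big]\ \ (j<M),\qquad \gamma_M=\frac{r_M}{\sqrt{1+r_M^2}}.$$
All are nonnegative. By nesting, at most one is positive, except that $\gamma_*$ and $\gamma_k$ may both be positive during an opening or when $t<0$. In those cases the two terms have the same center. Consequently
$$\|\nabla_wF\|=\Gamma:=\gamma_*+\sum_j\gamma_j.$$
Since centers and radii move at speed at most $5$,
$$\Big|\partial_tF-\varphi'-\sum_{j=k}^Mh_j'p_j\Big|\le5\Gamma,\tag{15}$$
where $p_j=S_h(r_{j-1}^2,h_j)-S_h(r_j^2,h_j)$ for $j<M$, and $p_M=S_h(r_{M-1}^2,h_M)$. Every $p_j$ is nonnegative.

Suppose that $\Gamma<1/20$ and that $(t,w)$ is outside the exceptional set. We show that $|\partial_tF|\ge1/20$.

*Case 1: $r_*^2\le h_k$.* Then $t\le\ell$, so $\varphi'=-1$. Also $S_q(r_*^2,h_k)\ge1/2$, so $r_*\le\Gamma$. The point is in the tube, so $r_j=0$ for $j>k$, and only $p_k$ and $p_{k+1}$ can be nonzero. By (13), each satisfies $h_j'p_j\le12\sqrt{h_j}\,r_*^4/(4h_j^2)\le3\Gamma^4$. Therefore $\partial_tF\le-1+5\Gamma+6\Gamma^4<-1/2$.

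*Case 2: $r_*^2>h_k$ and $0\le t\le\ell$.* We have $S_h=(1-S_q)^2$, and $1-S_q(r^2,h)\le r$ whenever $h\ge1$. Hence, for $k\le j<M$,
$$S_h(r_j^2,h_j)-S_h(r_j^2,h_{j+1})\le2r_j\big[S_q(r_j^2,h_{j+1})-S_q(r_j^2,h_j)\big]=\gamma_j.$$
Summing gives $\sum_jp_j\ge S_h(r_*^2,h_k)-\Gamma\ge\frac14-\Gamma$. By (13) and (15), $\partial_tF\ge1-13\Gamma>7/20$.

*Case 3: $r_*^2>h_k$ and $t\notin[0,\ell]$.* Here $k=M$. If $t<0$, then $r_M=r_*>1$, so $\Gamma\ge1/\sqrt2$, a contradiction. If $t>\ell$, then $\varphi'=7-h_M'$, and
$$\partial_tF=7-h_M'\big(1-S_h(r_*^2,h_M)\big)\ge7-8\cdot\tfrac34=1.\qquad∎$$

## B Proofs from Section 4

### B.1 Proof of Lemma 5

Number the leaves $\lambda_1,\dots,\lambda_T$ in time order, and let $t_j$ be the time at which the move of $\lambda_j$ ends.

**Stages.** For the analysis only, we assign a *stage* to each round, starting from $1$. In stage $j\le T$, call a query $(t,w)$ with $t\ge t_j$ a *probe of $\mu$*, where $\mu$ is the lowest ancestor of $\lambda_j$ with $t\in I_\mu$. The probe *hits* $\mu$ if $w\in\mathcal O_\mu(t)$. By Lemma 3.2, a probe that misses receives the response
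$$\big(F^\mu(x),\ \nabla F^\mu(x)+(0,2D_0\xi)\big).\tag{16}$$

After a round containing a hit, the stage becomes one plus the index of the last leaf under the highest node that was hit. After a round without a hit, the stage increases by one if that was its $n$-th round, and is otherwise unchanged. We stop tracking at stage $T+1$.

**The probability of one hit.** Fix $j\le T$, $i\le n$, one of the $K$ positions in a batch, and an ancestor $\mu$ of $\lambda_j$ of level $k$. Let $\mathcal E$ be the event that stage $j$ has an $i$-th round and that the specified query of that round hits $\mu$. We claim that
$$\mathbb P(\mathcal E)\le\pi_k:=\theta_k^{m-1}+\mathbf 1\{k\le1\}\,3^m\theta_k^{(m-2)/8}.\tag{17}$$

Consider an auxiliary run with the same directions and seeds. In it, every probe of an ancestor of $\lambda_j$ is declared a miss and answered by (16). This run reaches stage $j$ and spends exactly $n$ rounds there. Let $x=(t,w)$ be its specified query in the $i$-th of those rounds.

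If the real run has an $i$-th round in stage $j$, then no ancestor of $\lambda_j$ was hit before that round. The two runs then agree up to and including the queries of that round. So $\mathcal E$ implies that $x$ is a probe of $\mu$ with $w\in\mathcal O_\mu(t)$.

Call $v_\nu$ *known* if $a_\nu\le a_{\lambda_j}$, and call $u_\nu$ *known* if $I_\nu$ ends before $a_{\lambda_j}$. Let $\mathcal H$ consist of the known directions, the algorithm's seed, all draws of $\xi$, and all draws of $Y_\lambda$ for leaves before $\lambda_j$. The unknown directions are independent of $\mathcal H$.

Before stage $j$, each auxiliary query either has time less than $a_{\lambda_j}$ or is answered by (16) for an ancestor of $\lambda_j$. In both cases $\mathcal H$ determines the response. During stage $j$, the only responses not determined by the query and $\mathcal H$ are those in the move of $\lambda_j$. By Lemma 4.3, $x$ is therefore computed from

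- the variables in $\mathcal H$,
- at most $n-1$ independent samples from $P_{u_{\lambda_j}}$, and
- at most $(n-1)K\le m/2$ adaptive linear measurements of $u_{\lambda_j}$.

There are three possibilities for a probe of $\mu$.

1. *The time $t$ lies in a child $\nu$ of $\mu$.* This child comes after $\lambda_j$, so $v_\nu$ is unknown. The target has center $c_\mu+D_kv_\nu$ and radius $4D_{k-1}\le\theta_kD_k$.

2. *The time $t$ lies in a move of $\mu$.* Then $k\ge1$, and the move starts at the exit of a child $\nu$ that contains or follows $\lambda_j$. The target has center
$$(1-\chi)(c_\nu+D_{k-1}u_\nu)+\chi(c_\mu+D_kv),$$
where $v$ is either $u_\mu$ or the direction $v_{\nu'}$ of the next child. Both $u_\nu$ and $v$ are unknown, and one of them has coefficient at least $D_{k-1}/2$. The radius is at most $\sqrt{\Lambda_k}\le\theta_kD_{k-1}/4$.

3. *The time $t$ lies in the closing of $\mu$, or $\mu$ is the root and $t\ge\ell$.* The target has center $c_\mu+D_ku_\mu$, with $u_\mu$ unknown. By (12), its radius is at most $\theta_kD_k$.

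In each case a hit implies $\|y-\zeta\|\le\theta_k$. Here $\zeta$ is an unknown direction selected by $t$, and $y$ is a function of $x$ and the directions other than $\zeta$.

The unknown directions other than $u_{\lambda_j}$ are jointly independent of $(x,\mathcal H,u_{\lambda_j})$. By Lemma 2.1, hits with $\zeta\ne u_{\lambda_j}$ have total probability at most $\theta_k^{m-1}$. The case $\zeta=u_{\lambda_j}$ occurs only for $k\le1$. To bound it, condition on $\mathcal H$ and all the other directions, and apply Lemma 2.2. This proves (17).

**Counting skipped leaves.** A node of level $k$ has at most $T_k$ leaves. By (17), it is ever hit with probability at most $\delta_k=T_knK\pi_k$.

We have $nK\le m/2+2^{m+4}\le3^m$ and $T_k\le\Lambda_k$. For $k\le1$ we also have $T_k\le\Lambda_k^{1/6}$. Since $m\ge20$,
$$\delta_k\le3^m\Big(4^m\Lambda_k^{-(m-13)/12}+12^m\Lambda_k^{-(m-18)/96}\Big)\le\big(48\Lambda_k^{-1/960}\big)^m.$$
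By (4), $\sum_k\delta_k\le1/16$.

Call a leaf *clean* if none of its ancestors is ever hit. The expected number of other leaves is at most $T\sum_k\delta_k$. By Markov's inequality, at least $T/2$ leaves are clean with probability at least $1-2\sum_k\delta_k\ge3/4$.

On this event the root is never hit, and each clean leaf has a stage lasting $n$ rounds. The stage is therefore at most $T$ in every round $s\le nT/2$. By Lemma 3.4, a query in such a round with gradient norm below $1/20$ would hit the root. Hence there is no such query. ∎

### B.2 Proof of the upper bounds in Theorem 1

At any point, at most $2N$ rounds suffice to form a *fresh estimate* of the gradient with mean squared error at most $\epsilon^2/2$. One option is to average $\max\{1,\lceil2\sigma^2/\epsilon^2\rceil\}$ stochastic gradients. The other is to take forward differences with step $\epsilon/(L\sqrt d)$, which costs $\lceil(d+1)/K\rceil$ rounds and has error at most $\epsilon/2$.

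Starting from $x_0=0$, take $J=\lceil8L\Delta/\epsilon^2\rceil$ steps $x_{i+1}=x_i-G_i/(2L)$, where $G_i$ has error $\eta_i=G_i-\nabla F(x_i)$. Smoothness gives
$$F(x_{i+1})\le F(x_i)-\frac1{4L}\Big(\|\nabla F(x_i)\|^2-\|\eta_i\|^2+\tfrac12\|G_i\|^2\Big).$$
Summing over $i$,
$$\sum_{i<J}\mathbb E\|\nabla F(x_i)\|^2\le4L\Delta+\sum_{i<J}\mathbb E\Big(\|\eta_i\|^2-\tfrac12\|G_i\|^2\Big).\tag{18}$$

If every $G_i$ is a fresh estimate, the right side is at most $J\epsilon^2$. A uniformly random iterate then has expected gradient norm at most $\epsilon$, and we submit it in a final round. The cost is $O(NJ)$. This proves the upper bound in (8) and, with $L=\bar L$, in (10).

For (9), let $L=\bar L$ and $p=\lceil\sqrt N\rceil$. Use a fresh estimate whenever $p$ divides $i$. Otherwise obtain $G_i$ by adding to $G_{i-1}$ the average of $p$ independent differences $g(x_i,z)-g(x_{i-1},z)$. Each difference costs one round, because $K\ge2$.

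In the latter steps, the increment of the error has conditional mean zero. By (3),
$$\mathbb E\|\eta_i\|^2\le\mathbb E\|\eta_{i-1}\|^2+\frac1{4p}\mathbb E\|G_{i-1}\|^2.$$
Thus $\sum_i\mathbb E\|\eta_i\|^2\le J\epsilon^2/2+\frac14\sum_i\mathbb E\|G_i\|^2$, and the right side of (18) is again at most $J\epsilon^2$. The cost is at most $2N\lceil J/p\rceil+pJ+1=O(N+\sqrt NJ)$. ∎

## C Proofs from Section 5

**Proof of Proposition 1.** When $n=1$, use the single component $F$. Otherwise draw an independent uniform index $i_\lambda\in\{1,\dots,16n\}$ for each leaf, and define
$$E_\lambda=(1-\bar\chi_\lambda)\big[S(r_*^2,h_\lambda)-S(\|w-c_\lambda\|^2,h_\lambda)\big]\quad\text{for }t\in I_\lambda,$$
with $E_\lambda=0$ elsewhere. The components are
$$f_i=F+\sum_\lambda\big(16n\,\mathbf 1\{i=i_\lambda\}-1\big)E_\lambda,\qquad i=1,\dots,16n,$$
and their average is $F$.

The function $E_\lambda$ vanishes during the opening of $\lambda$, and it vanishes to first order at the end of the closing. Since $h_\lambda\le\Lambda_1$, the estimates of Appendix A.3 show that $\nabla E_\lambda$ is bounded and Lipschitz with numerical constants. At most one $\nabla E_\lambda$ is nonzero at any point, and its coefficient has second moment at most $16n$. Hence (2) and (3) hold with $\sigma^2$ and $\bar L^2$ of order $n$.

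We repeat the proof of Lemma 5 with one change: the leaf $\lambda_j$ is also declared hit when the algorithm selects the index $i_{\lambda_j}$ during stage $j$. The auxiliary run ignores this event and answers as though the selected index differed from $i_{\lambda_j}$. We add the indices of earlier leaves to $\mathcal H$.

The responses have the required form in each of the following cases.

- A probe that misses a non-leaf node $\mu$ sees $F=f_i=F^\mu$ to first order.
- A probe that misses $\lambda_j$, with $i\ne i_{\lambda_j}$, has $S(r_*^2,h_{\lambda_j})=h_{\lambda_j}$ to first order. Its response involves only known centers, and the auxiliary run uses this response in place of (16).
- During the move of $\lambda_j$, with $i\ne i_{\lambda_j}$, the component $f_i=F-E_{\lambda_j}$ does not involve $u_{\lambda_j}$. The value of $F$ requires one linear measurement.

So (17) still holds. The indices selected in the auxiliary run through stage $j$ are independent of $i_{\lambda_j}$, so the new rule adds at most $n/(16n)=1/16$ to $\delta_0$. Then $\sum_k\delta_k\le1/8$, and the conclusion of Lemma 5 is unchanged. The scalings of Section 4 apply after enlarging $C_1$.

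For the case $T_*<1$, keep the objective (11). If $n'=1$, use one component. Otherwise take
$$f_i=\tfrac{\bar L}2\|w\|^2-16n'\alpha'\,\mathbf 1\{i=i_*\}\langle u,w\rangle,\qquad i=1,\dots,16n',$$
with $i_*$ uniform. These components are $\bar L$-smooth and have gradient variance at most $16n'\alpha'^2\le\sigma^2$.

Compare the real run with one that always answers as though $i\ne i_*$. They differ within $n'$ rounds with probability at most $1/16$. Applying Lemma 2 to the second run, the expected gradient norm in every round $s\le n'$ of the real run is at least $2\epsilon(1-\frac14-\frac1{16})>\epsilon$. ∎
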